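# Near-Nyquist Sampling Without Location Information: Bandlimited Fields as Their Own Odometer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor records $d$ bandlimited fields at common locations, which are generated by a renewal process and never observed. Existing estimates place the samples on a uniform grid. That grid is accurate to a Nyquist interval only when the number of samples $n$ exceeds the *square* of the bandwidth $b$. This paper asks whether the Nyquist rate can be approached instead.

For independent Gaussian fields with flat spectra, it can. With polylogarithmically many fields, an explicit algorithm recovers every location and every field from $b(\log b)^{O(1)}$ noisy samples, without knowing the spacing distribution. Conversely, under Poisson sampling, $d$ fields require at least of order $b^{1+1/(d+2)}$ samples, and a near-Nyquist rate requires at least of order $\log b/\log\log b$ fields. The best constant in the $O(1/n)$ distortion law is also found. It is $b^{2+o(1)}$ for one or two fields and $b^{d/(d-1)+o(1)}$ for $d\ge3$.

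## I. Introduction

Suppose a sensor travels along a path and stores its readings in order, with no record of where they were taken. Kumar [1] showed that a field of fixed bandwidth can still be estimated with mean-squared error $O(1/n)$, provided the spacings are independent and identically distributed. He asked whether this is optimal, and how knowledge of the distributions could be used.

The rate $1/n$ leaves open the central question of sampling theory: *how many samples does a given bandwidth require?* The estimate in [1] assigns the $i$-th of $M$ readings to the point $i/M$. The true location differs from this by about $n^{-1/2}$, which is below a Nyquist interval only if $n\gg b^2$. Since $b$ is proportional to the length of the path, doubling the path quadruples the number of samples.

A sensor platform usually carries several instruments, and their readings share the same unknown locations. This paper shows that bandlimitedness alone can then localize the sensor. The main results, for $d$ independent Gaussian fields, are these.

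1. **A sampling theorem.** With $d=\lceil\log^{11}b\rceil$ and $n=b\log^{16}b$, all locations are recovered to a vanishing fraction of a Nyquist interval, and all fields are recovered uniformly. At this rate the uniform grid is wrong by $b^{1/2-o(1)}$ Nyquist intervals.
2. **A converse.** Under Poisson sampling, the distortion of every estimate stays bounded away from zero if $n\le cb^{1+1/(d+2)}$ with $d$ fixed. The rate $b(\log b)^{O(1)}$ requires $d\gtrsim\log b/\log\log b$.
3. **The optimal high-rate distortion.** The least distortion is asymptotic to $V_d(b)/n$ as $n\to\infty$, for an explicit $V_d(b)$. This constant grows as $b^{2+o(1)}$ for $d\le2$ and as $b^{d/(d-1)+o(1)}$ for $d\ge3$. For the estimate of [1] the constant is of order $b^2$, whatever the value of $d$.

The first two results show that the number of fields needed for near-Nyquist sampling is $(\log b)^{\Theta(1)}$. All three come from the edge of the band. A sharp spectral edge makes the covariance oscillate coherently over arbitrarily long distances, and the phase of this oscillation measures distance travelled.

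*Prior art:* Ordered samples at unknown uniform locations were studied in [2], and renewal locations in [1]. Later work treats time-varying fields [3], and approximately bandlimited signals with ordering errors [4]. These papers analyze estimates based on nominal locations. With unconstrained locations a bandlimited signal is not identifiable [5], and uniqueness has been obtained under parametric constraints on the locations [6]. I know of no earlier near-Nyquist guarantee under accumulating location error.

Related ideas are used for timing recovery. Godard [9] extracts symbol timing from the band edge. Divi and Wornell [7] use bandlimitedness to calibrate small static skews. Gerosa, Anttila and Eriksson [8] track small multichannel jitter with pilot tones. Here there are no pilots, and the displacement spans many Nyquist intervals.

The proofs borrow several ideas:

- multiscale synchronization [10];
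- common zeros as an obstruction to blind identification [11];
- the fact that conditioning a Gaussian power series on a zero multiplies it by a Blaschke factor [12];
- the generalized Schur algorithm [13];
- the $\bar\partial$ method of Hörmander and Wolff for the corona problem [14].

*Notation:* Throughout, $j=\sqrt{-1}$. Euclidean norms are written $|\cdot|$, while $\|\cdot\|$ is an $L^2$, $\ell^2$ or operator norm. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. The relation $X\lesssim Y$ means $X\le CY$. Constants may depend on the spacing and noise distributions. In Section V and the appendices they may also depend on $d$ and on a small parameter $\delta$.

*Organization:* Section II gives the model. Sections III, IV and V prove the three results in order, and Section VI concludes. The appendices contain the longer calculations for Section V.

## II. Field model, distortion, sampling process, and measurement noise

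### A. Field model

Put $N=2b+1$. The fields form the row vector
$$g(x)=(g_1(x),\dots,g_d(x))=\sum_{|k|\le b}a_ke^{j2\pi kx},\qquad a_{-k}=\bar a_k .$$
The vectors $\sqrt N a_0,\dots,\sqrt N a_b$ are independent standard Gaussians, real for $k=0$ and circular complex otherwise. The bandwidth parameter $b$ is known. Each field has covariance $\rho(N(x-x'))$, where
$$\rho(s)=\frac{\sin\pi s}{N\sin(\pi s/N)},\qquad |\rho(s)|+|\rho'(s)|\lesssim\frac1{1+\operatorname{dist}(s,N\mathbb Z)}. \tag{1}$$

### B. Distortion criterion

An estimate $\hat g$ has distortion $D=d^{-1}\,\mathbb E\int_0^1|\hat g-g|^2$. Let $D^*(n,b,d)$ be the infimum of $D$ over all estimates, including those that know every distribution in the model.

### C. Renewal sampling model

The locations are $S_i=X_1+\dots+X_i$, and $M$ is the number of them in $[0,1]$. The variables $nX_i$ are positive and i.i.d. Their fixed law has mean $1$ and variance $\tau^2>0$, and satisfies $\mathbb E e^{nX_i/\lambda}\le e$ for some $\lambda$. This covers the bounded spacings of [1] and Poisson sampling.

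### D. Measurement-noise model

The data are the ordered readings $Y_i=g(S_i)+W_i$, $1\le i\le M$. The $W_i$ are i.i.d. $\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$. Fields, locations and noise are independent.

## III. Localization and field estimation near the Nyquist rate

Measure positions in Nyquist units. The true positions are $s_i=NS_i$, and the nominal ones are $t_i=Ni/M$. Write $s_{il}=s_i-s_l$, and likewise for other sequences.

Let $J\ge0$ be the least integer with $N2^{-J}\le(M/N)^{1/4}$. Halve the index set $J$ times, as evenly as possible, into blocks of consecutive indices. Assign a separate group of $q=\lfloor d/J\rfloor$ fields to each of the $J$ levels. If $J=0$, no groups are needed.

The algorithm starts with $\hat s_i=t_i$ and works from the smallest blocks upward. It merges a block $I$ with its right sibling $I'$ as follows.

1. Translate $\hat s$ on $I'$ so that its step across the junction is $N/M$.
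2. Using only the fields $c$ assigned to this level, compute
$$Z=\frac1{q|I||I'|}\sum_c\sum_{i\in I}\sum_{l\in I'}N\sin\Big(\frac{\pi t_{il}}N\Big)\,e^{-j\pi\hat s_{il}}\,Y_{i,c}Y_{l,c}. \tag{2}$$
3. Subtract $\pi^{-1}\arg(2jZ)$ from $\hat s$ on $I'$, using the principal argument.

After the last merge, translate $\hat s$ so that $\hat s_1=t_1$. The output is
$$\hat S_i=\hat s_i/N,\qquad \hat g(x)=\frac NM\sum_{i=1}^MY_i\,\rho(Nx-\hat s_i).$$
Neither the spacing law nor $\sigma$ is used.

**Theorem 1.** *Let $\Lambda=\log(nd)$ and $\eta=\Lambda^5\big(d^{-1/2}+(b/n)^{1/3}\big)$, where $n\ge N$. There are $c_0,C>0$, depending only on $\lambda$ and $\sigma$, with the following property. If $\eta\le c_0$, then with probability at least $1-1/n$,*
$$\max_i|\hat S_i-S_i|\le C\eta/b,\qquad \max_c\|\hat g_c-g_c\|_\infty\le C\eta .$$

*Proof:* Put $r=n/N$ and $\eta_0=C\sqrt{\Lambda/r}$.

*The sampling pattern.* Apply Bernstein's inequality to all sums of consecutive spacings. With probability at least $1-n^{-2}$ we have $|M-n|\lesssim\sqrt{n\Lambda}$, all of $X_1,\dots,X_{M+1}$ are $O(\Lambda/n)$, and
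$$|s_{il}-t_{il}|\le\eta_0(1+|t_{il}|)^{1/2}\quad\text{for all }i,l. \tag{3}$$
Condition on such a pattern.

For every interval $A\subset[0,N]$ of length at most one, it follows that $(N/M)\#\{i:s_i\in A\}=|A|+O(\eta_0)$. Integration by parts gives
$$\Big|\frac NM\sum_{s_i\in A}f(s_i)-\int_Af\Big|\lesssim\eta_0\sup_A(|f|+|f'|). \tag{4}$$
Each unit interval contains $O(r)$ samples, so
$$\sup_y\sum_l\frac1{1+\operatorname{dist}(y-s_l,N\mathbb Z)}\lesssim r\Lambda. \tag{5}$$

*The mean of one comparison.* Let $\varepsilon_i=\hat s_i-s_i$, and let $\bar\varepsilon_I$ be its average over $I$. Suppose that on each of $I$ and $I'$ the error is within $\theta$ of its average, where $\theta$ is small. After Step 1,
$$|\bar\varepsilon_{I'}-\bar\varepsilon_I|\le2\theta+O(\eta_0)<1/2.$$
Let $L=|I|N/M$. The choice of $J$ gives $L\gtrsim r^{1/4}$.

Condition also on the readings used at lower levels. Then $\hat s$ is fixed, and the readings in (2) keep their Gaussian law. In particular $\mathbb EY_{i,c}Y_{l,c}=\rho(s_{il})$. By (1),
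$$|N\sin(\pi t_{il}/N)\rho(s_{il})-\sin\pi s_{il}|\le\pi|t_{il}-s_{il}|\,|\rho(s_{il})|.$$
By (3) and (5), the right side averages to $O(\eta_0\Lambda)$ over $I\times I'$. Expanding $\sin\pi s_{il}$ into exponentials gives
$$2j\,\mathbb EZ=m_I\overline{m_{I'}}-p_I\overline{p_{I'}}+O(\eta_0\Lambda).$$
Here $m_I$ is the average of $e^{-j\pi\varepsilon_i}$ over $I$, and $p_I$ is the average of $e^{-j\pi\varepsilon_i-j2\pi s_i}$.

The deviations $\varepsilon_i-\bar\varepsilon_I$ sum to zero, so $m_I=e^{-j\pi\bar\varepsilon_I}+O(\theta^2)$. Applying (4) to $e^{-j2\pi s}$ gives $|p_I|\lesssim\theta+L^{-1}+\eta_0$. Since $L^{-2}\lesssim\eta_0$,
$$2j\,\mathbb EZ=e^{j\pi(\bar\varepsilon_{I'}-\bar\varepsilon_I)}+O(\theta^2+\eta_0\Lambda). \tag{6}$$
The signal in (6) has unit size at every scale, and earlier errors enter only at second order.

*The fluctuation of one comparison.* If $|v_i|\le1$, then (5) shows that $|I|^{-1}\sum_Iv_iY_{i,c}$ has variance $O(\Lambda/L)$. The same holds on $I'$.

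Let $t_*$ be the nominal position of the junction, and put $\alpha_i=\pi(t_i-t_*)/N$. Then
$$N\sin(\pi t_{il}/N)=(N\sin\alpha_i)\cos\alpha_l-\cos\alpha_i\,(N\sin\alpha_l),$$
and $|N\sin\alpha_i|\lesssim L$ on $I\cup I'$. Each field therefore contributes a difference of two products of Gaussian variables, with subexponential norm $O(\Lambda)$. These contributions are independent, and $q\gtrsim d/\Lambda$. Bernstein's inequality gives $|Z-\mathbb EZ|\lesssim\Lambda^2d^{-1/2}$, except with probability $n^{-3}$.

*All levels.* There are at most $N$ merges, so we may assume this bound for all of them. Let $\theta_k$ be the largest deviation of $\varepsilon$ from its block average after $k$ levels. By (3), $\theta_0\lesssim\eta_0r^{1/8}$. Step 3 aligns the two block averages up to the errors just found. Hence, as long as $\theta_k$ is small,
$$\theta_{k+1}\le\theta_k+C\big(\theta_k^2+\eta_0\Lambda+\Lambda^2d^{-1/2}\big).$$
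There are $O(\Lambda)$ levels. For small $c_0$, induction gives $\theta_k\lesssim\eta/\Lambda^2$ for every $k$. The final translation makes $\varepsilon_1=O(\eta_0)$, so $\max_i|\varepsilon_i|\lesssim\eta/\Lambda^2$.

*The fields.* Outside an event of probability $n^{-2}$, all of $|g_c|$, $|g_c'|/N$ and $|W_{i,c}|$ are $O(\sqrt\Lambda)$. By (1) and (5), replacing $\hat s_i$ by $s_i$ changes $\hat g_c$ by $O(\Lambda^{3/2}\max|\varepsilon_i|)$.

After this replacement, (4) shows that the signal part is within $O(\eta_0\Lambda^{3/2})$ of
$$\int_0^Ng_c(s/N)\rho(Nx-s)\,ds=g_c(x).$$
The noise part is a Gaussian trigonometric polynomial of degree $b$ with pointwise variance $O(1/r)$. It is $O(\eta_0)$ uniformly in $x$ and $c$, except with probability $n^{-2}$. All three errors are $O(\eta)$. ∎

**Remark 1.** For $d=\lceil\log^{11}b\rceil$ and $n=b\log^{16}b$, we have $\eta=O(\log^{-1/3}b)$. Clipping $\hat g_c$ at $\pm C\sqrt\Lambda$ then gives $D^*\to0$. The powers of the logarithm have not been optimized.

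**Remark 2.** The last part of the proof uses only bounds on a field and its derivative. Any further field of bandwidth $b$ that is bounded by one, as in [1], and recorded at the same locations is recovered to the same accuracy.

## IV. A lower bound on the number of fields and samples

With few fields, the band-edge components of all of them nearly share a complex zero somewhere along the path. Such a zero hides a slip of two Nyquist intervals. The proof below plants one zero, and shows that the data reveal neither its presence nor its position.

**Theorem 2.** *Let the spacings be exponential. There are $c_1,C_1>0$, depending only on $\sigma$, with the following property. If $b\ge3$, $r\ge\log b$ and $(C_1r)^{d+2}\le b$, then*
$$D^*(n,b,d)\ge c_1\quad\text{for every }n\le rN.$$

*Proof:* By thinning, it suffices to take $n=rN$. Fix $x_*\in[1/3,2/3]$. Introduce a test reading $Y_*=g(x_*)+W_*$, with independent noise of standard deviation $10^{-3}$. It will be shown that the data cannot predict $Y_{*,1}$.

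Let $A$ be a large constant, and choose $C_1$ large after $A$. Put
$$\delta=Adr^2/N\le AdC_1^{-2}(C_1r)^{-d}.$$
Let $w=(1-\delta)e^{j2\pi\theta}$, with $\theta$ uniform on $[0,1]$. Distances involving $\theta$ are measured on the circle. With probability at least $1-b^{-10}$, each of the $N$ Nyquist intervals contains at most $10r$ samples. In Steps 1 and 2, condition on such locations and count $x_*$ among them.

Three changes will be made to the model. Each alters the law of $(Y,Y_*)$ by at most $0.01$ in total variation.

*Step 1: planting a zero.* With $z=e^{j2\pi x}$, let $\kappa_\theta(x)$ be $\sum_{l<b}w^lz^{b-l}$, normalized in $L^2$. Condition every field to be orthogonal to $\kappa_\theta$.

For a trigonometric polynomial $f$ of degree $b$, the sum of the maxima of $|f|^2$ over the Nyquist intervals is at most $N\|f\|^2+2\|f\|\|f'\|\lesssim N\|f\|^2$. So the map from the coefficients $\sqrt Na_k$ to the sample values has squared norm $O(r)$.

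Part of the measurement noise can therefore be written as white noise added to these coefficients, with variance $v\asymp1/r$. The remainder is independent Gaussian noise. By data processing, it suffices to compare the laws of the noisy coefficients.

Planting lowers the variance of one complex coordinate per field from $1+v$ to $v$. A Gaussian integral gives, for the likelihood ratios $\mathcal L_\theta$,
$$\mathbb E\,\mathcal L_\theta\mathcal L_{\theta'}=\Big(1-\frac{|\langle\kappa_\theta,\kappa_{\theta'}\rangle|^2}{(1+v)^2}\Big)^{-d}.$$
This is always at most $(Cr)^d$. Also $|\langle\kappa_\theta,\kappa_{\theta'}\rangle|\lesssim\delta/|\theta-\theta'|$. So for $|\theta-\theta'|\ge C\sqrt d\,\delta$ it equals $1+O(d\delta^2/|\theta-\theta'|^2)$.

Averaging over $\theta$ and $\theta'$ bounds the $\chi^2$ divergence of the mixture by $C\sqrt d\,\delta\,(Cr)^d$. For large $C_1$ this is small, uniformly in $d$.

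*Step 2: the planted field looks like a warped field.* Define
$$\beta(x)=\int_0^x\frac{1-|w|^2}{|e^{j2\pi y}-w|^2}\,dy,\qquad \phi(x)=\frac{Nx-2\beta(x)}{N-2}.$$
Up to a constant, $2\pi\beta$ is the argument of the Blaschke factor $(z-w)/(1-\bar wz)$. The map $\phi$ is a diffeomorphism of the circle that fixes $0$, and $|\phi'-1|\lesssim1/(N\delta)$.

Replace $\kappa_\theta$ by the full series $\sqrt{1-|w|^2}\,z^b/(1-w\bar z)$. Since $b\delta\gtrsim\log^2b$, the error is smaller than any power of $1/b$ and is negligible below. Write $\Delta=x-x'$ with $|\Delta|\le1/2$, and let $\Delta\beta$ and $\Delta\phi$ be the corresponding increments. Direct calculation gives
$$\kappa_\theta(x)\overline{\kappa_\theta(x')}=e^{j\pi N\Delta}\,\frac{1-e^{-j2\pi\Delta\beta}}{2j\sin\pi\Delta}.$$
The planted covariance is therefore
$$\rho(N\Delta)-\frac2N\operatorname{Re}\big(\kappa_\theta(x)\overline{\kappa_\theta(x')}\big)=\frac{\sin(\pi(N-2)\Delta\phi)}{N\sin\pi\Delta}. \tag{7}$$

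Let $f$ follow the field model with bandwidth parameter $b-1$. The covariance of $f\circ\phi$ has the same numerator as (7), with denominator $(N-2)\sin\pi\Delta\phi$. The ratio of the two denominators is $1+O\big((1+|\Delta\beta/\Delta|)/N\big)$. The average of $\beta'$ over an arc containing $x$ is $O(1/(\delta+|x-\theta|))$. So the covariances differ by at most
$$\frac C{(1+N|\Delta|)\,N(\delta+|x-\theta|)}.$$
The sum of the squares of these differences, over all pairs of locations, is $O(r^2/(N\delta))=O(1/(Ad))$.

Because of the noise, both covariance matrices of the readings are bounded below by a constant. Their Kullback–Leibler divergence, summed over the $d$ fields, is thus $O(1/A)$. By Pinsker's inequality, the planted field may be replaced by $f\circ\phi$.

*Step 3: the warp is hidden by the spacings.* The points $\phi(S_i)$ form a Poisson process of intensity $n(\phi^{-1})'$. Its divergence from the homogeneous process is at most
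$$Cn\|\phi'-1\|^2\lesssim\frac n{N^2\delta}\le\frac1A.$$
Replace these points by a homogeneous process.

*Conclusion.* In the final model, $\theta$ is independent of $(f,Y)$, and $Y_*=f(\phi(x_*))+W_*$. As $\delta\to0$, $\beta(x_*)$ approaches $\iota=\mathbf 1\{\theta<x_*\}$ in probability. Put
$$G_k=f_1\Big(\frac{Nx_*-2k}{N-2}\Big),\qquad k=0,1.$$
These are independent standard normal variables. The derivative of $f_1$ in Nyquist units has bounded variance. So for small $\delta$, $|Y_{*,1}-G_\iota|\le0.02$ with probability at least $0.99$.

The bit $\iota$ is independent of $(Y,G_0,G_1)$, and takes each value with probability at most $2/3$. A function of $Y$ is therefore within $0.02$ of $Y_{*,1}$ with probability at most
$$\tfrac23+\mathbb P(|G_0-G_1|\le0.08)+0.01<0.75.$$
In the original model this probability is at most $0.8$. Hence $|\hat g_1(x_*)-g_1(x_*)|>0.01$ with probability at least $0.19$. The same holds for every field, and integration over $x_*$ completes the proof. ∎

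**Remark 3.** For fixed $d$, take $r=b^{1/(d+2)}/C_1$. Vanishing distortion then requires $n\gtrsim b^{1+1/(d+2)}$. If $n=b\log^ab$ with $a\ge1$, it requires $d\ge(1/a-o(1))\log b/\log\log b$.

## V. The optimal distortion at high sampling rates

This section works in the regime of [1], where $n\to\infty$ at fixed bandwidth. Let $B$ be a Brownian bridge and $\mathsf W$ a $d$-dimensional white noise, independent of each other and of $g$. Let $\Xi_k$ be the Fourier coefficients of
$$\Xi=\tau g'B+\sigma\mathsf W.$$
Let $\mathsf P$ be the projection onto frequencies $|k|\le b$. Define
$$R=B-\mathbb E\big[B\mid g,(\Xi_k)_{|k|>b}\big],\qquad V_d(b)=\sigma^2N+\frac{\tau^2}d\,\mathbb E\|\mathsf P(g'R)\|^2. \tag{8}$$
The first term is the cost with known locations. The second is due to the part of the drift that the out-of-band coefficients do not reveal.

**Theorem 3.** *For all $b$ and $d$, $\lim_{n\to\infty}nD^*(n,b,d)=V_d(b)$. For fixed $d$, $\sigma$ and $\tau$,*
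$$\lim_{b\to\infty}\frac{\log V_d(b)}{\log b}=\begin{cases}2,&d=1,2,\\[2pt] \dfrac d{d-1},&d\ge3.\end{cases}$$

The exponent comes from a random convolution operator. For a Laurent series, let $P_-$ keep the negative powers of $z$, and let $P_+$ keep the others. For $u=\sum_{m\ge1}u_mz^{-m}$, define $\dot u$ by $\dot u_m=mu_m$.

**Lemma 1.** *Let $d\ge2$, $\gamma=1/(d-1)$ and $\delta>0$. Let $F(z)=\sum_{l<K}\xi_lz^l$, where the $\xi_l\in\mathbb C^d$ are independent standard complex Gaussian rows. Define $Tu=P_-(uF)$ on the span of $z^{-1},\dots,z^{-K}$. The following hold for large $K$.*

*(a) On an event $\mathcal G$ of probability at least $1-K^{-10}$, $T$ has a left inverse $T^\sharp$ with $\mathbb E[\|T^\sharp\|_{\rm HS}^2\mathbf 1_{\mathcal G}]\le K^{\gamma+\delta}$.*

*(b) With probability at least $1/2$, some $u$ satisfies $\|Tu\|\le1$, $\|\dot u\|^2\le K^{1+\delta}$ and $\|u\|^2\ge K^{\gamma-\delta}$.*

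The lemma is proved in Appendices B and C.

*Proof of Theorem 3:* The limit in $n$ is proved in Appendix A. For the exponent, first let $d\ge2$, and put $K=\lfloor b/8\rfloor$.

Write the Fourier coefficients of $B$ as $B_k=u_k/(2\pi j)$ for $k\ge1$. The $u_k$ are independent circular Gaussians of variance $k^{-2}$. Put $\xi_l=\sqrt Na_{b-l}$ and
$$(Tu)_m=\sum_{l=0}^{2b}\xi_lu_{m+l}.$$
On sequences supported in $[1,K]$, this is the operator of Lemma 1. For $m\ge1$,
$$\Xi_{b+m}=\frac\tau{\sqrt N}\big[(b+m)(Tu)_m-(T\dot u)_m\big]+\sigma\mathsf W_{b+m}. \tag{9}$$
The coefficients below $-b$ are the conjugates of these. Outside an event of superpolynomially small probability,
$$\|T\|^2\le N\|g\|_\infty^2\le b^{1+\delta},\qquad\|g'\|_\infty^2\le b^{2+\delta}.$$

*Upper bound.* Divide (9) by $\tau(b+m)/\sqrt N$. The result is $Tu_{\le K}$ plus three error terms: $Tu_{>K}$, the term containing $T\dot u$, and the measurement noise. Given $g$, each has a covariance of operator norm $O(b^{\delta-1})$.

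Estimate $u_{\le K}$ by applying $T^\sharp$, and estimate $u_{>K}$ by zero. On the exceptional events, estimate all of $u$ by zero. By Lemma 1(a), the mean-squared error is $O(b^{\gamma-1+2\delta})$. The conditional expectation does at least as well. So $R_0=R-\int R$ satisfies $\mathbb E\|R_0\|^2\lesssim b^{\gamma-1+2\delta}$.

The triple $(g,B-\int B,\mathsf W)$ is stationary on the circle and determines the out-of-band coefficients. Hence $R_0$ is stationary. Since $R=R_0-R_0(0)$, we get $\mathbb E\|R\|^2\le4\,\mathbb E\|R_0\|^2$.

Finally, $\|\mathsf P(g'R)\|\le\|g'\|_\infty\|R\|$. The exceptional event contributes negligibly, because $\mathbb E[\|R\|^2\mid g]\le1/6$. Thus $V_d(b)\lesssim b^{1+\gamma+3\delta}$.

*Lower bound.* Reveal $u_{>K}$, which can only decrease (8). Let $\tilde R$ be the new residual. By (9), the conditional precision matrix $Q$ of $u_{\le K}$ is given by
$$u^*Qu=\|\dot u\|^2+\frac{\tau^2}{\sigma^2N}\sum_{m\le K}\big|(b+m)(Tu)_m-(T\dot u)_m\big|^2.$$
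For the vector in Lemma 1(b), this is $O(b^{1+2\delta})$. Since $\operatorname{tr}Q^{-1}\ge\|u\|^2/(u^*Qu)$,
$$\mathbb E\|\tilde R\|^2\gtrsim b^{\gamma-1-3\delta}.$$

The residual $\tilde R$ is a trigonometric polynomial of degree $K$. Its conditional law depends only on the coefficients $a_k$ with $k>b-K$. For $2K<p\le b-2K$, the $p$-th coefficient of $g'\tilde R$ is
$$\sum_{|k|\le K}2\pi j(p-k)\,a_{p-k}\tilde R_k .$$
The indices $p-k$ lie in $(K,b-K]$, so these $a_{p-k}$ are independent of $\tilde R$. The coefficient therefore has second moment at least a constant times $(K^2/N)\,\mathbb E\|\tilde R\|^2$. Summing over $p$ gives $V_d(b)\gtrsim b^{1+\gamma-3\delta}$.

*One field.* A second field is side information, so $V_1\ge V_2$. Also $V_1\lesssim b^2$, by replacing $R$ with $B$ in (8). ∎

**Remark 4.** Appendix A shows that the estimate of [1] has the constant (8) with $B$ in place of $R$, which is of order $b^2$. That estimate thus has the optimal bandwidth exponent for one or two fields. For $d\ge3$ it loses a factor $b^{(d-2)/(d-1)+o(1)}$. The optimal estimate uses the spacing law only through its variance.

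## VI. Concluding remarks

Polylogarithmically many bandlimited fields let a sensor find its own locations at a nearly Nyquist rate, and no bounded number of fields does so. At high rates, the exponent of the optimal distortion is known for every $d$, and it first improves at the third field.

Two gaps remain. The power of $\log b$ in the required number of fields is not determined. Also, Theorem 3 lets $n\to\infty$ first, so it does not prove that $b^{d/(d-1)+o(1)}$ samples suffice for fixed $d$. All the results assume independent fields with a sharp, known band edge. Spectra that decay smoothly are not covered.

## Appendix A. The high-rate limit

Here $b$ and $d$ are fixed. The event $M<n/2$ has exponentially small probability. On it we use the zero estimate, and it can be ignored. Put
$$B_n(x)=\sqrt M\big(S_{\lceil Mx\rceil}-\lceil Mx\rceil/M\big).$$
By the inequalities of Bernstein and Doob, every moment of $\|B_n\|_\infty$ is bounded in $n$.

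Given $M$ and the unordered spacings $X_1,\dots,X_M$, their order is uniform. The numbers $x_i=\sqrt M(X_i-S_M/M)$ sum to zero. In probability, $\sum x_i^2\to\tau^2$ and $\max|x_i|\to0$. The partial sums of a uniformly permuted array with these three properties converge to $\tau B$ [15, Theorem 24.1]. Also $\sqrt M(1-S_M)\to0$ in probability. Hence there are couplings, with $B$ independent of $M$, in which $\|B_n-\tau B\|_\infty\to0$ in probability.

*Achievability.* Let $\hat a_k=M^{-1}\sum_iY_ie^{-j2\pi ki/M}$. For $|k|\le b$ this is the estimate of [1]. Fix $b'>b$, and set $a_k=0$ outside the band. By Taylor's formula, $\sqrt n(\hat a_k-a_k)_{|k|\le b'}$ converges in law to $(\Xi_k)_{|k|\le b'}$, jointly with $g$ and with all moments bounded.

Let $H(g)$ be the matrix of the Gaussian regression, given $g$, of $(\Xi_k)_{|k|\le b}$ on $(\Xi_k)_{b<|k|\le b'}$. Since $\sigma>0$, it is continuous and polynomially bounded in $g$. Let $\hat g_0$ be the estimate of [1], and use the corrected coefficients
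$$(\hat a_k)_{|k|\le b}-H(\hat g_0)\,(\hat a_k)_{b<|k|\le b'}.$$
By uniform integrability, $ndD$ converges to the expected residual variance of the regression. By martingale convergence, this decreases to $dV_d(b)$ as $b'\to\infty$.

*Converse.* Fix $v>0$, and write $g=g_n+h/\sqrt n$ with $g_n=\sqrt{1-vN/n}\,\tilde g$. Here $\tilde g$ has the law of $g$, and $h$ is an independent field whose coefficients have variance $v$. Reveal $\tilde g$.

Replace each mean $g(S_i)$ by
$$g_n(i/M)+\sqrt M\int_{(i-1)/M}^{i/M}(h+\tau\tilde g'B).$$
Under the coupling, the sum of the squared changes tends to zero in probability. The noise is Gaussian, so the joint law of $(\tilde g,h,Y)$ changes by $o(1)$ in total variation.

The new data can be generated from $\tilde g$, the independent variable $M$, and $h+\Xi$, where $\Xi$ is formed with $\tilde g$. Given these, $h$ is Gaussian with covariance $(v^{-1}I+\Sigma^{-1})^{-1}$. Here $\Sigma$ is the covariance of $\mathsf P\Xi$ given $\tilde g$ and the out-of-band coefficients, so $\mathbb E\operatorname{tr}\Sigma=dV_d(b)$.

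Use the bounded loss $\min(\|\hat h-h\|^2,t)$. By Anderson's lemma, the posterior mean minimizes it. Letting $n$, then $t$, then $v$ tend to infinity gives $\liminf nD^*\ge V_d(b)$.

## Appendix B. The Schur algorithm for Gaussian coefficients

Let $F$ and $\gamma$ be as in Lemma 1. Put $\ell(w)=1/\max(1-|w|,1/K)$.

**Lemma 2.** *There is a $d\times d$ matrix polynomial $\Theta$ of degree at most $K$, determined by $F$ and unitary on the unit circle, such that $|\det\Theta(z)|=|z|^K$ and $E=z^{-K}F\Theta$ is a polynomial. For every $\delta>0$ and large $K$, with probability at least $1-K^{-11}$,*
$$\|\Theta(w)\|^2\le K^\delta\big(\ell(w)/K\big)^\gamma\quad\text{for all }|w|\le1. \tag{10}$$

*Proof:* Extend $F$ to an infinite i.i.d. series $F_0$, and let $\Gamma(z)=\operatorname{diag}(z,1,\dots,1)$. Choose a unitary $U_k$, as a function of $F_k(0)$, with $F_k(0)U_k=(\varrho_k,0,\dots,0)$ and $\varrho_k\ge0$. Define
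$$F_{k+1}=z^{-1}F_kU_k\Gamma,\qquad\Theta=U_0\Gamma\,U_1\Gamma\cdots U_{K-1}\Gamma.$$
Only $\xi_0,\dots,\xi_{K-1}$ enter $\Theta$. The algebraic claims follow, and $\|\Theta\|\le1$ in the disc.

Each step rotates the nonconstant coefficients by a matrix independent of them, and then shifts columns. By induction they remain i.i.d. Gaussian. Hence $F_k(0)=(\varrho_{k-1},y_k)$, where the $y_k\in\mathbb C^{d-1}$ are i.i.d. standard Gaussians, and $\varrho_k^2=\varrho_{k-1}^2+|y_k|^2$.

Condition on $\xi_0$ and all the $|y_k|$. The directions $\omega_k=y_k/|y_k|$ remain independent and uniform. Outside an event of superpolynomially small probability, $\varrho_k^2\asymp k$ and
$$t_k:=|y_k|^2/\varrho_k^2\lesssim(\log^2K)/k\quad\text{for }K^\delta\le k\le K.$$

Fix $w$, and put $k_0=\lceil\ell(w)K^\delta\rceil$. If $k_0\ge K$, the bound $\|\Theta\|\le1$ suffices. Otherwise, $1-t_k=\varrho_{k-1}^2/\varrho_k^2$ gives
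$$\sum_{k_0\le k<K}t_k\ge\log(K/k_0)-C. \tag{11}$$

Multiply a fixed unit row by the first $k$ factors $U_l\Gamma(w)$. Write the result as $(\alpha,\beta)\in\mathbb C\times\mathbb C^{d-1}$, and set $\Phi_k=|\beta|^2+\delta|\alpha|^2$. With $t=t_k$, the first entry after the next rotation is
$$\alpha'=\sqrt{1-t}\,\alpha+\sqrt t\,\beta\omega_k^*.$$
The variable $\beta\omega_k^*$ has conditional mean zero and second moment $\gamma|\beta|^2$. This is the source of the exponent $1/(d-1)$.

Fix an integer $p$, and put $A=(4+16p)/\delta$. For large $K$ and $k\ge k_0$, we have $At\le1-|w|^2$. Therefore
$$\Phi_{k+1}-\Phi_k\le X:=(1-\delta)(|\alpha|^2-|\alpha'|^2)-\delta At|\alpha'|^2.$$
Direct expansion gives
$$\mathbb EX\le-t\big[(1-\delta)\gamma|\beta|^2+(1+8p)|\alpha|^2\big],\qquad X^2\le8t|\alpha|^2\Phi_k+C_pt^2\Phi_k^2.$$
In particular $|X|/\Phi_k=O(\sqrt t)$. Use $(1+x)^p\le1+px+p^2x^2$, valid for $|px|\le1$. Then
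$$\mathbb E[\Phi_{k+1}^p\mid\alpha,\beta]\le\Phi_k^p\big(1-p(1-\delta)\gamma t+C_pt^2\big)\le\Phi_k^p\,e^{-p(1-2\delta)\gamma t}.$$

Iterate from $\Phi_{k_0}\le1$, use (11), and sum over a basis of rows. This gives
$$\mathbb E\|\Theta(w)\|^{2p}\le C_p\big[K^{3\delta}(\ell(w)/K)^\gamma\big]^p.$$
Take $p$ large and apply Markov's inequality on a net of mesh $K^{-3}$. The bound extends to the whole disc because $\|\Theta'\|\le K$. Renaming $\delta$ gives (10). ∎

## Appendix C. Proof of Lemma 1

Let $\mathbb D$ be the closed unit disc and $\Omega=\{|w|\le1+2/K\}$. Let $\mathcal G$ be the event on which (10) holds, $\max_l|\xi_l|\le K^\delta$, and
$$K^{-20}\le|F|^2\le K^{1+\delta}\quad\text{on }\Omega.$$
The upper bounds follow from Gaussian tails. For the lower bound, use $|F'|\le K^3$ and a net of mesh $K^{-13}$. Each of its $O(K^{26})$ points has $|F|\le2K^{-10}$ with probability $O(K^{-40})$. So $\mathbb P(\mathcal G)\ge1-K^{-10}$.

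Work on $\mathcal G$. Since $|E|=|F|$ on the circle, $|E|^2\le K^{1+\delta}$ in $\mathbb D$.

*An algebraic identity.* Suppose columns $v$ and $h$ satisfy $Fv=0$ and $Fh=1$ at a point $z\ne0$. Put $\tilde v=\Theta^{-1}v$ and $\tilde h=\Theta^{-1}h$. Then $E\tilde v=0$ and $z^KE\tilde h=1$, so
$$\Theta^{-1}v=z^K(\tilde v\tilde h^{T}-\tilde h\tilde v^{T})E^{T}. \tag{12}$$
By Jacobi's identity, $z^K$ times a $2\times2$ minor of $\Theta^{-1}$ is a unimodular constant times a minor of $\Theta$ of order $d-2$. So the right side of (12) is polynomial in $z$, $v$ and $h$. Moreover,
$$|\Theta^{-1}v|\le|E|\,\|\Theta\|^{d-2}|v||h|. \tag{13}$$

The column $h_0=\xi_0^*/(F\xi_0^*)$ is analytic near zero, and $Fh_0=1$. Let
$$\zeta=\sum_{m=1}^K\zeta_mz^{-m}$$
be the principal part of $\Theta^{-1}h_0$ at zero. Apply (12) to the columns of $I-h_0F$. It shows that $\Theta^{-1}(I-h_0F)$ is analytic at zero. Hence
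$$\Theta^{-1}=\zeta F+H \tag{14}$$
for a matrix polynomial $H$.

*The main estimate.* We claim that
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_mm^{1+\gamma}|\zeta_m|^2\Big]\le K^{\gamma+O(\delta)}. \tag{15}$$

Put $h=F^*/|F|^2$ and $\mu=\partial\bar\partial\log|F|^2\ge0$. Differentiation gives $F\bar\partial h=0$ and $|\bar\partial h|=\sqrt\mu/|F|$. By (12) with $v=h-h_0$, the function $\Theta^{-1}h-\zeta$ is smooth at zero, and hence on $\mathbb D$. Its $\bar\partial$ derivative is $\chi=\Theta^{-1}\bar\partial h$. Stokes' formula gives
$$\zeta_m=\frac1{2\pi j}\oint w^{m-1}\Theta^{-1}h\,dw-\frac1\pi\int_{\mathbb D}w^{m-1}\chi\,dA. \tag{16}$$

By Parseval's relation, the squared norms of the contour terms sum to at most the mean of $|F|^{-2}$ on the circle. This mean has expectation $\gamma/K$. So these terms contribute $O(K^\gamma)$ to (15).

For the area terms, (10), (13) and $(d-2)\gamma=1-\gamma$ give
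$$|\chi|^2\le K^{\gamma+O(\delta)}\,\ell^{1-\gamma}\mu\,|F|^{-4}.$$
Argue by duality. Let $f=\sum_{m\le K}f_mw^{m-1}$ satisfy $\sum m^{-1-\gamma}|f_m|^2\le1$. The Cauchy–Schwarz inequality gives
$$\Big(\int_{\mathbb D}|f||\chi|\Big)^2\le K^{\gamma+O(\delta)}\int_{\mathbb D}|f|^2\mu\,\ell^{-2-\gamma}\cdot\int_{\mathbb D}\ell^3|F|^{-4}. \tag{17}$$

Consider the first integral on the right. For $|w|\le1+1/(4K)$, the disc of radius $1/(3\ell(w))$ about $w$ has $\mu$-mass $O(\log K)$. To see this, integrate $\mu$ against a smooth cutoff of radius $1/\ell(w)$. Move the Laplacian onto the cutoff, and use $\big|\log|F|\big|\lesssim\log K$.

Now bound $|f(w)|^2$ by its average over the disc of radius $1/(4\ell(w))$, and exchange the integrals. Since $1/\ell$ is $1$-Lipschitz, this gives
$$\int_{\mathbb D}|f|^2\mu\,\ell^{-2-\gamma}\lesssim\log K\int_\Omega|f|^2\ell^{-\gamma}\lesssim\log K.$$
The last step uses orthogonality and $\int_\Omega|w|^{2m-2}\ell^{-\gamma}\lesssim m^{-1-\gamma}$ for $m\le K$.

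The second integral in (17) does not involve $f$. The vector $F(w)$ has $d\ge2$ independent complex Gaussian entries, each of variance comparable to $\ell(w)$. Hence $\mathbb E[\mathbf 1_{\mathcal G}|F|^{-4}]\lesssim\ell^{-2}\log K$. Since $\int_{\mathbb D}\ell\lesssim\log K$, that integral has expectation $O(\log^2K)$ on $\mathcal G$. This proves (15).

*Part (a).* Define $T^\sharp\psi=P_-\big(P_+(\psi\Theta)\,\zeta\big)$. If $\psi=Tu$, then
$$\psi\Theta=uz^KE-P_+(uF)\Theta$$
is a polynomial. Multiplying (14) on the left by this polynomial and applying $P_-$ gives $\psi=T(T^\sharp\psi)$. The map $T$ is injective because $\xi_0\ne0$. So $T^\sharp Tu=u$.

The map $\psi\mapsto P_+(\psi\Theta)$ is a contraction. On power series, the map $a\mapsto P_-(a\zeta)$ has squared Hilbert–Schmidt norm $\sum m|\zeta_m|^2$. Part (a) follows from (15) after renaming $\delta$.

*Part (b).* Multiply (14) on the right by $\Theta$ and set $z=0$. This gives
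$$I=\zeta_KE(0)+H(0)\Theta(0).$$
Apply both sides to a unit vector in the kernel of $E(0)$. It follows that $\|H(0)\|\ge1/\|\Theta(0)\|$.

The constant term of (14) reads $\Theta(0)^*=\sum_{m<K}\zeta_m\xi_m+H(0)$. Combine this with (10), and apply Markov's inequality to (15). For some $\delta'=O(\delta)$, with probability at least $1/2$,
$$\sum|\zeta_m|\ge K^{\gamma/2-\delta'},\qquad\sum m^{1+\gamma}|\zeta_m|^2\le K^{\gamma+\delta'}.$$

Put $m_0=K^{4\delta'/\gamma}$. By Cauchy–Schwarz, the terms with $m>m_0$ contribute $O(K^{\gamma/2-3\delta'/2})$ to the first sum. The remaining terms therefore give $\|\zeta\|^2\ge K^{\gamma-O(\delta)}$.

Let $u$ be the component of $\zeta$ with the largest norm. By (14), $Tu$ is a row of $P_-\Theta^{-1}$, so $\|Tu\|\le1$. Finally,
$$\|\dot u\|^2\le K^{1-\gamma}\sum m^{1+\gamma}|\zeta_m|^2\le K^{1+\delta'}.$$
Renaming $\delta$ completes the proof. ∎
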